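\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mE}{\mathcal{E}}
\newcommand{\mEd}{\mathcal{E}_{\mathrm{d}}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\Lhat}{\widehat{\bm{L}}_{\tau}}
\newcommand{\Ltil}{\widetilde{\bm{L}}_{\tau}}
\newcommand{\lbar}{\overline{\lambda}}
\newcommand{\upj}{\mathrm{j}}
\DeclareMathOperator{\RE}{Re}

\begin{document}

\title{A Short Proof of the Signed Laplacian Criterion for Consensus With Heterogeneous Constant Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-integrator agents on an undirected graph. Each link has a
real weight and a constant delay of any size, which applies to the states of
both of its endpoints. Song, Xue, Hou, Lu and Liu showed that average consensus
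is reached if a certain delay-embedded signed Laplacian is positive
semi-definite with a simple zero eigenvalue. We give a short proof of their
theorem in full generality, with exponential convergence. The proof rests on one
scalar equation, a Rayleigh quotient of the kind used by Bliman and
Ferrari-Trecate for small delays. The modulus of this equation bounds any
unstable characteristic root, and its real part then gives a contradiction. The
only other ingredient is the textbook root test for linear delay equations, whose
proof is included. The same equation also yields a sufficient condition with
simpler edge weights, which is implied by the original one and is strictly less
conservative on a three-agent example.
\end{abstract}

\section{Introduction}

Agents that seek a consensus usually act on outdated information, and a
sufficiently late correction can amplify the disagreement that it was meant to
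remove. It is therefore useful to be able to certify consensus directly from the
weights and delays of the links.

For linear protocols with constant delays, the question is decided by the roots
of a transcendental characteristic equation \cite{hale}. Explicit criteria come
from estimates that keep these roots out of the closed right half plane (RHP).
The results closest to this paper concern undirected graphs with the usual
Laplacian $\bm{L}_0$, and can be grouped by the delays that they allow.

1) Identical delays. For a connected graph with positive weights, Olfati-Saber
and Murray \cite{olfati} found the exact delay margin
$\pi/(2\lambda_{\max}(\bm{L}_0))$.

2) Small heterogeneous delays. Bliman and Ferrari-Trecate
\cite[Theorem~5]{bliman} showed that the same bound suffices when the delay
varies from link to link. They deform the delays until a root lies on the
imaginary axis, and then take a Rayleigh quotient to obtain a scalar equation.

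3) Delays of arbitrary size. For positive weights, \cite[Theorem~7]{bliman}
gives consensus whenever the Laplacian of the undelayed links strictly dominates
that of the delayed links on zero-mean vectors. Song \emph{et al.}
\cite[Theorem~2]{song} recently obtained a criterion that contains all these
sufficient conditions and allows negative weights. It replaces each weight by a
worst-case value depending on the delay, and tests the resulting signed
Laplacian. Their proof, the only one known to us, passes through eight lemmas,
a criterion for a frequency-dependent Laplacian, a restriction of that criterion
to a rectangle, and a minimization in five cases.

This paper makes two contributions.

First, we prove the theorem of \cite{song} from one scalar equation and one
inequality per link (Theorem~\ref{thm-main}). The scalar equation is that of
\cite{bliman}, and the worst-case weights are those of \cite{song}. Confining
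unstable roots to a bounded region is also an old idea, see e.g.\ \cite{mori}.
Our observation is that, on the whole closed RHP, the scalar equation both
confines the root and excludes it. This removes the matrix analysis of
\cite{song} and needs no deformation of the delays.

Second, we show that a few more lines improve the criterion for the same model
(Theorem~\ref{thm-sharp}). The exponential factor in the weights can be dropped,
and the eigenvalue that scales the delays can be computed from the delayed links
alone.

Section~\ref{sec-form} sets up the model. Section~\ref{sec-scalar} derives the
scalar equation, and Section~\ref{sec-lap} proves the two theorems.
Section~\ref{sec-ex} compares them on an example, and Section~\ref{sec-con}
concludes.

\section{Problem formulation}\label{sec-form}

\subsection{Basic notations}
We write $\bm{v}^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean
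norm and its operator norm, and $\bm{1}_n$ for the all-one vector. A complex
number is written as $s=r+\upj\omega$. The abbreviation PSD means positive
semi-definite. The space of zero-mean vectors is
\[
   \mU=\{\bm{v}\in\mathbb{C}^n:\ \bm{1}_n^T\bm{v}=0\}.
\]

\subsection{Graph notations}
The graph has nodes $1,\dots,n$, where $n\ge2$, and a nonempty set $\mE$ of
undirected edges. Each edge $(i,j)$ has a nonzero real weight $a_{ij}=a_{ji}$
and a delay $\tau_{ij}=\tau_{ji}\in[0,\infty)$. No upper bound is imposed on the
delays. A sum over $\mE$ counts each edge once.

Let $\bm{B}_{ij}=(\bm{e}_i-\bm{e}_j)(\bm{e}_i-\bm{e}_j)^T$, where $\bm{e}_i$ is
the $i$-th coordinate vector. The Laplacian with real edge weights $w_{ij}$ is
$\bm{L}(w)=\sum_{\mE}w_{ij}\bm{B}_{ij}$, so that
\begin{equation}\label{eq-form}
   \bm{v}^*\bm{L}(w)\bm{v}=\sum\nolimits_{\mE}w_{ij}|v_i-v_j|^2 .
\end{equation}
This matrix is real symmetric and annihilates $\bm{1}_n$. Hence it is PSD with a
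simple zero eigenvalue exactly when \eqref{eq-form} is positive for all nonzero
$\bm{v}\in\mU$. We put $\bm{L}_0=\bm{L}(a)$ and
$\lbar=\lambda_{\max}(\bm{L}(|a|))$.

\subsection{Consensus with heterogeneous delays}
Agent $i$ follows
$\dot x_i(t)=\sum_{j}a_{ij}\big(x_j(t-\tau_{ij})-x_i(t-\tau_{ij})\big)$, where
$j$ runs over its neighbors. In vector form,
\begin{equation}\label{eq-sys}
   \dot{\bm{x}}(t)=-\sum\nolimits_{\mE}a_{ij}\bm{B}_{ij}\,\bm{x}(t-\tau_{ij}),
   \quad t>0 .
\end{equation}
The initial history is any bounded measurable function on $[-\max\tau_{ij},0]$,
and solutions are locally absolutely continuous on $[0,\infty)$. This includes
continuous histories. It also includes histories that vanish for $t<0$, which
are implicit in the Laplace transform of \cite{song}.

\begin{definition}
System \eqref{eq-sys} \emph{reaches an average consensus exponentially} if there
is $\varepsilon>0$ such that every solution satisfies
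$\bm{x}(t)=\frac1n\bm{1}_n\bm{1}_n^T\bm{x}(0)+O(e^{-\varepsilon t})$ as
$t\to\infty$.
\end{definition}

\section{Frequency-domain scalar equation}\label{sec-scalar}

We start from the standard root test for linear delay equations. It involves no
graph structure, and takes the place of the final value theorem used in
\cite{song}. A proof is given in the Appendix for completeness.

\begin{lemma}[{cf.\ \cite[Ch.~7]{hale}}]\label{lem-root}
Let $\bm{M}_1,\dots,\bm{M}_m$ be linear maps of a finite-dimensional complex
space to itself, and let $\tau_1,\dots,\tau_m\ge0$. Suppose that
$\bm{H}(s)=s\bm{I}+\sum_k e^{-s\tau_k}\bm{M}_k$ is invertible whenever
$\RE s\ge0$. Then there is $\varepsilon>0$ such that every solution of
$\dot{\bm{y}}(t)=-\sum_k\bm{M}_k\bm{y}(t-\tau_k)$ with bounded measurable
history is $O(e^{-\varepsilon t})$.
\end{lemma}

The next lemma is the reduction of \cite[Lemma~1 and Eq.~(33)]{bliman}, stated
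for the closed RHP and for signed weights.

\begin{lemma}\label{lem-scalar}
If system \eqref{eq-sys} does not reach an average consensus exponentially, then
there are $s=r+\upj\omega$ with $r\ge0$ and a unit vector $\bm{v}\in\mU$ such
that
\begin{equation}\label{eq-scalar}
   s=-\sum\nolimits_{\mE}a_{ij}d_{ij}\,e^{-s\tau_{ij}},
   \qquad d_{ij}=|v_i-v_j|^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $\bm{1}_n^T\bm{B}_{ij}=\bm{0}$, each $\bm{B}_{ij}$ maps $\mU$ to itself,
and the mean of $\bm{x}(t)$ is constant for $t\ge0$. Since
$\bm{B}_{ij}\bm{1}_n=\bm{0}$, the disagreement
$\bm{y}=\bm{x}-\frac1n\bm{1}_n\bm{1}_n^T\bm{x}$ solves \eqref{eq-sys} in $\mU$.
So the conclusion of Lemma~\ref{lem-root} fails on $\mU$, and
$s\bm{v}+\sum_{\mE}a_{ij}e^{-s\tau_{ij}}\bm{B}_{ij}\bm{v}=\bm{0}$ for some $s$
with $r\ge0$ and some unit vector $\bm{v}\in\mU$. Multiply on the left by
$\bm{v}^*$.
\end{IEEEproof}

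\section{Frequency-independent signed Laplacians}\label{sec-lap}

\subsection{Analysis of the delay-embedded signed Laplacian}

\begin{definition}[{\cite[Definition~4]{song}}]\label{def-hat}
Let $\theta_{ij}=\tau_{ij}\lbar$ and $c_{ij}=\cos(\min\{\theta_{ij},\pi\})$. The
\emph{delay-embedded signed Laplacian} is $\Lhat=\bm{L}(\widehat w)$, where
\begin{equation}\label{eq-hat}
   \widehat w_{ij}=
   \begin{cases}
      a_{ij}\min\{c_{ij},\,e^{-\theta_{ij}}c_{ij}\}, & a_{ij}>0,\\
      a_{ij}, & a_{ij}<0 .
   \end{cases}
\end{equation}
\end{definition}

The first line of \eqref{eq-hat} equals $a_{ij}e^{-\theta_{ij}}\cos\theta_{ij}$
on $0\le\theta_{ij}<\frac\pi2$, equals $a_{ij}\cos\theta_{ij}$ on
$\frac\pi2\le\theta_{ij}<\pi$, and equals $-a_{ij}$ on $\theta_{ij}\ge\pi$.
These are exactly the weights listed in \cite{song}.

\begin{theorem}[{\cite[Theorem~2]{song}, with exponential convergence}]
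\label{thm-main}
If $\Lhat$ is PSD with a simple zero eigenvalue, then system \eqref{eq-sys}
reaches an average consensus exponentially.
\end{theorem}

\begin{IEEEproof}
Suppose not, and take $s$ and $\bm{v}$ from Lemma~\ref{lem-scalar}. As
$|e^{-s\tau_{ij}}|\le1$, taking moduli in \eqref{eq-scalar} gives
\begin{equation}\label{eq-mod}
   |s|\le\sum\nolimits_{\mE}|a_{ij}|d_{ij}=\bm{v}^*\bm{L}(|a|)\bm{v}\le\lbar .
\end{equation}
Thus $\cos(\omega\tau_{ij})\ge c_{ij}$ and
$e^{-\theta_{ij}}\le e^{-r\tau_{ij}}\le1$, whence
\[
   1\ge\RE e^{-s\tau_{ij}}\ge e^{-r\tau_{ij}}c_{ij}
   \ge\min\{c_{ij},\,e^{-\theta_{ij}}c_{ij}\}.
\]
So $a_{ij}\RE e^{-s\tau_{ij}}\ge\widehat w_{ij}$ for either sign of $a_{ij}$.
Taking real parts in \eqref{eq-scalar} now gives
\begin{equation}\label{eq-real}
   0\le r\le-\sum\nolimits_{\mE}\widehat w_{ij}d_{ij}
   =-\bm{v}^*\Lhat\bm{v}<0 ,
\end{equation}
a contradiction.
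\end{IEEEproof}

\begin{remark}
Three parts of the argument in \cite{song} are no longer needed. Working on
$\mU$ removes the root at the origin, so its multiplicity and the eigenvector
expansion of the inverse transfer matrix \cite[Lemmas~2 and~3]{song} play no
role. The triangle inequality \eqref{eq-mod} replaces the eigenvalue sensitivity
formula, the nonsingularity lemma and the localization in
\cite[Lemmas~6--8]{song}. Finally, \eqref{eq-real} treats the open RHP and the
imaginary axis together, with no frequency-dependent Laplacian
\cite[Lemmas~4 and~5, Theorem~1, Corollary~1]{song}.
\end{remark}

\begin{remark}
We did not use the standing assumption of \cite{song} that $\bm{L}_0$ is PSD
with a simple zero eigenvalue. It follows from the hypothesis, because
$\widehat w_{ij}\le a_{ij}$. The proof also covers a link with
$\tau_{ij}=\infty$, read as an absent link as in \cite[Remark~3]{song}. Its term
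disappears from \eqref{eq-scalar}, while $\widehat w_{ij}=-|a_{ij}|<0$, so
\eqref{eq-mod} and \eqref{eq-real} remain valid.
\end{remark}

\subsection{Analysis of a less conservative Laplacian}

The proof of Theorem~\ref{thm-main} is complete, and what follows is a
by-product. There are two places to gain. Undelayed links do not enter the
imaginary part of \eqref{eq-scalar}, and \eqref{eq-real} uses only the sign of
$r$.

\begin{definition}\label{def-til}
Let $\mEd$ be the set of edges with $\tau_{ij}>0$, and put
\[
   \mu=\lambda_{\max}\Big(\sum\nolimits_{\mEd}|a_{ij}|\bm{B}_{ij}\Big),\quad
   \widetilde c_{ij}=\cos(\min\{\tau_{ij}\mu,\pi\}).
\]
Define $\Ltil=\bm{L}(\widetilde w)$, where
$\widetilde w_{ij}=a_{ij}\widetilde c_{ij}$ if $a_{ij}>0$, and
$\widetilde w_{ij}=a_{ij}$ if $a_{ij}<0$.
\end{definition}

Since $\mu\le\lbar$, we have $\widetilde c_{ij}\ge c_{ij}$ and hence
$\widetilde w_{ij}\ge\widehat w_{ij}$. By \eqref{eq-form}, the hypothesis of
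Theorem~\ref{thm-main} implies that of the next theorem.

\begin{theorem}\label{thm-sharp}
If $\Ltil$ is PSD with a simple zero eigenvalue, then system \eqref{eq-sys}
reaches an average consensus exponentially.
\end{theorem}

\begin{IEEEproof}
If $\mEd$ is empty, then $\Ltil=\Lhat$ and Theorem~\ref{thm-main} applies. So
let $\mu>0$, suppose that the conclusion fails, and take $s$ and $\bm{v}$ from
Lemma~\ref{lem-scalar}. The imaginary part of \eqref{eq-scalar} gives
\begin{equation}\label{eq-im}
   |\omega|\le\sum\nolimits_{\mEd}|a_{ij}|d_{ij}\le\mu .
\end{equation}
Therefore every edge satisfies
\[
   1\ge\RE e^{-s\tau_{ij}}\ge e^{-r\tau_{ij}}\widetilde c_{ij}
   \ge\widetilde c_{ij}-r/\mu .
\]
The last step is clear if $\widetilde c_{ij}\le0$. Otherwise
$\phi=\tau_{ij}\mu<\pi/2$, and it follows from $1-e^{-r\tau_{ij}}\le r\phi/\mu$
and $\phi\cos\phi\le\sin\phi\le1$.

Consequently $a_{ij}\RE e^{-s\tau_{ij}}\ge\widetilde w_{ij}-|a_{ij}|r/\mu$ on
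$\mEd$, while $a_{ij}e^{-s\tau_{ij}}=\widetilde w_{ij}$ on the other edges. The
real part of \eqref{eq-scalar}, together with \eqref{eq-im}, yields
\[
   r\le-\bm{v}^*\Ltil\bm{v}+\frac r\mu\sum\nolimits_{\mEd}|a_{ij}|d_{ij}
    \le-\bm{v}^*\Ltil\bm{v}+r<r ,
\]
a contradiction.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm-sharp} is a network counterpart of a known test for scalar
equations with distributed delay, which asks for a lower bound on the cosine
transform of the delay distribution over a bounded frequency range. See Bernard
and Crauste \cite[Corollary~1(i)]{bernard}, who trace it to St\'ep\'an and prove
it by continuation of the roots.
\end{remark}

\section{Numerical example}\label{sec-ex}

Take a triangle with unit weights, in which only the link $(1,2)$ has a delay
$\tau>0$. Then $\lbar=3$ and $\mu=2$. With weight $w$ on that link and weight
one on the others, the Laplacian has the eigenvalues $3$ and $1+2w$ on $\mU$.
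Both theorems thus require the modified weight to exceed $-\frac12$.
Theorem~\ref{thm-main} certifies consensus for $\tau<2\pi/9\approx0.698$, and
Theorem~\ref{thm-sharp} certifies it for $\tau<\pi/3\approx1.047$.

For comparison, $x_1+x_2-2x_3$ decays at rate $3$, and $z=x_1-x_2$ obeys
$\dot z(t)=-z(t)-2z(t-\tau)$. By Hayes' theorem \cite[Theorem~2.5]{bernard}, the
exact margin is $2\pi/(3\sqrt3)\approx1.209$. So Theorem~\ref{thm-sharp} is a
strict improvement, but its condition is still not necessary.

\section{Conclusion}\label{sec-con}

For undirected networks with symmetric constant delays, the signed Laplacian
criterion of \cite{song} follows from the modulus and the real part of a single
scalar equation. Using the imaginary part instead of the modulus leads to a less
conservative criterion.

\appendix[Proof of Lemma~\ref{lem-root}]

For $\RE s\ge-1$ we have
$\|\bm{H}(s)-s\bm{I}\|\le C:=\sum_k e^{\tau_k}\|\bm{M}_k\|$. Hence $\bm{H}(s)$
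is invertible there for $|s|>C$, with $\|\bm{H}(s)^{-1}\|\le1/(|s|-C)$. The
zeros of $\det\bm{H}$ in this half plane therefore form a compact subset of
$\{\RE s<0\}$. Choose $\varepsilon\in(0,1)$ so that none of them has
$\RE s\ge-\varepsilon$. Then $\|\bm{H}(s)^{-1}\|=O(1/(1+|s|))$ uniformly on
$\RE s\ge-\varepsilon$.

By Gronwall's inequality, a solution $\bm{y}$ grows at most exponentially. For
large $\RE s$, its Laplace transform is $\bm{H}(s)^{-1}\bm{g}(s)$, where
\[
   \bm{g}(s)=\bm{y}(0)
   -\sum\nolimits_k\bm{M}_k\int_0^{\tau_k}e^{-st}\bm{y}(t-\tau_k)\,dt
\]
is entire and bounded on $\RE s\ge-1$. Thus
$\bm{F}(s)=\bm{H}(s-\varepsilon)^{-1}\bm{g}(s-\varepsilon)$ is holomorphic on
$\RE s>0$, and its $L^2$ norms on vertical lines there are uniformly bounded. By
the Paley--Wiener theorem \cite[Theorem~19.2]{rudin}, every such function is the
Laplace transform of an element of $L^2(0,\infty)$. By uniqueness of the
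transform, this element is $\bm{z}(t)=e^{\varepsilon t}\bm{y}(t)$.

The differential equation and the boundedness of the history now give
$\dot{\bm{z}}\in L^2(0,\infty)$. Therefore
$\|\bm{z}(t)\|^2\le\|\bm{z}(0)\|^2+2\|\bm{z}\|_{L^2}\|\dot{\bm{z}}\|_{L^2}$ for
all $t\ge0$, and $\bm{y}(t)=O(e^{-\varepsilon t})$. \hfill\IEEEQED

\end{document}
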